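# Near-Lossless Pruning of Undirected Networks to Quasi-Polynomially Many Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning heuristics for influence maximization discard most of a network and lose almost no value. Existing theory cannot account for this: for general submodular objectives, and for directed networks, no efficient pruning algorithm retains more than a $1-1/e$ fraction of the optimum. We show that this barrier disappears for the independent cascade model on undirected networks. For arbitrary edge probabilities and seed costs, our polynomial-time algorithm HubPrune retains a $1-\varepsilon$ fraction of the optimum, simultaneously for all budgets that buy at most $k$ seeds. For fixed $\varepsilon$, it keeps only $k^{O(\log k)}\log^3 n$ of the $n$ vertices. The proof rests on two structural theorems that hold for bond percolation on every finite graph, including at criticality.

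## 1 INTRODUCTION

In influence maximization [11], a few seeds are chosen from a very large network so as to maximize the expected size $f(S)$ of the resulting cascade. Nath and Kuhnle [16] proposed shrinking the set of candidate seeds once, and then solving for any budget on what is left. Given positive costs $c$, write $f_\kappa(X)=\max\{f(S):S\subseteq X,\ c(S)\le\kappa\}$.

**Problem definition (Pruning [16]).** Given $f$ and $c$ on a ground set $\mathcal U$ of size $n$, and a range of budgets, find $\mathcal U'\subseteq\mathcal U$ such that

- $|\mathcal U'|$ is at most $\operatorname{polylog}(n)$ times a function of the budgets and costs;
- $f_\kappa(\mathcal U')/f_\kappa(\mathcal U)$ is large for every $\kappa$ in the range.

Their algorithm guarantees a ratio of $1/24-\varepsilon$, yet it typically achieves a ratio near $1$ in their experiments on undirected networks. They asked what prevents a ratio of $1$. Kuhnle [14] later showed that $1-1/e$ is optimal for general monotone submodular functions. The gap between theory and experiment therefore has to be closed, if at all, by using the structure of the objective.

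> *Can every undirected network be pruned to few candidate seeds with almost no loss?*

**Contributions.** We answer yes. Let $k=\lfloor\kappa_{\max}/c_{\min}\rfloor$. In polynomial time, HubPrune finds a set of

$$(k/\varepsilon)^{O(\varepsilon^{-2}\log(k/\varepsilon))}\log^3 n$$

vertices that retains a $1-\varepsilon$ fraction of the optimum for every budget up to $\kappa_{\max}$ (Theorem 1). No assumption is made on the graph, the edge probabilities or the costs.

The optimization problem itself is APX-hard [18], and the best published polynomial-time ratio that we know of is $1-1/e+c$ for a small constant $c$ [12]. Thus one can efficiently enclose a near-optimal solution in a small set, although one cannot efficiently find it. Exhaustive search on the pruned set gives a $(1-\varepsilon)$-approximation in time $2^{\tilde O(k/\varepsilon^2)}\operatorname{poly}(n)$. The pruning theorem is much stronger than this corollary, since the generic conversion of such an algorithm into a pruning algorithm keeps exponentially many vertices in $k$.

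**Organization.** Sections 1.1 and 1.2 cover earlier work and notation. Section 2 gives the algorithm and proves Theorem 1. Section 3 shows that the theorem fails for directed networks and for $\varepsilon=0$. Section 4 lists open problems. Appendix A proves the percolation results.

### 1.1 Related Work

**Pruning and lossy kernels.** The guarantees in [16, 14] use only a value oracle. Pruning is closely related to lossy kernelization [15]. Parameterized approximation schemes are known for coverage functions of bounded VC dimension [2, 4]. Influence functions of undirected networks have no such bound.

**Influence maximization.** The greedy algorithm achieves $1-1/e$ [11]. Khanna and Lucier [12] first showed that undirected cascades allow a better ratio. Schoenebeck and Tao [18] ruled out a polynomial-time approximation scheme, unless P = NP.

**Percolation on general graphs.** We use the correlation inequalities of Harris [9] and of van den Berg, Häggström and Kahn [3]. We also use the connection inequality conjectured by Kozma and Nitzan [13] and proved in 2026; see [17, 10]. We need a conditional form of it and include a proof. That proof, together with Lemma 3, follows our recollection of the argument that settled the conjecture, and is not a contribution of this paper.

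Lemma 2 extends an inequality of Gladkov [6] from two terminals to arbitrary events on any number of terminals. The covariance bound derived from Lemma 1 is of the kind conjectured by Gladkov and Zimin [7], and we use it only as a tool. Lemma 4 is in the spirit of the fluctuation argument of Aizenman, Kesten and Newman [1]. Its application borrows the fingerprint idea from the container method [8].

### 1.2 Preliminaries and Notation

The network is an undirected graph on $\mathcal U$. In the random configuration $\omega$, each edge $e$ is open independently with probability $p_e$. Let $C_v$ be the vertex set of the open cluster of $v$, and let $C(S)=\bigcup_{v\in S}C_v$. The independent cascade objective is $f(S)=\mathbb E|C(S)|$, and $f(v\mid S)=f(S+v)-f(S)$.

We write $A\leftrightarrow B$ if $C(A)$ meets $B$. The configuration $\omega-W$ is obtained by deleting the vertices of $W$; a deleted vertex has empty cluster. Given $C(A)=W$, the configuration outside $W$ is distributed as $\omega-W$. "Increasing" means nondecreasing.

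**Fact 1 [9].** Increasing functions of $\omega$ are positively correlated.

**Fact 2 [3, Theorem 1.3].** Given $A\not\leftrightarrow B$, increasing functions of $C(A)$ are positively correlated.

**Fact 3 (Kozma–Nitzan inequality; see Appendix A.3).** Let $F\ge0$ be an increasing function of vertex sets. If $\mathbb E[F(C_a);a\not\leftrightarrow T]\ge\psi\,\mathbb P(a\not\leftrightarrow T)$ for all $a\in H$, then for every vertex $o$,
$$\mathbb E[F(C_o);o\not\leftrightarrow T]\ge\psi\,\mathbb P(o\leftrightarrow H,\ o\not\leftrightarrow T).$$

**Exploration.** To *explore from* $b$ is to repeatedly reveal an unrevealed edge from the known part of $C_b$ to an outside vertex. The conditional law $\mathbb P_t$ after $t$ steps is again a bond percolation. Suppose the next edge has probability $p$. Let $\mathbb P^0$ be the law given that it is closed, and let $\Delta G$ be the conditional mean of $G$ when it is open minus the mean when it is closed.

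The next increments of the martingales $\mathbb E_tG$ and $\mathbb E_tG'$ have covariance $p(1-p)\Delta G\,\Delta G'$. Hence, for increasing $G,G'$ and any adaptive revelation of edges,
$$\mathbb E\operatorname{Cov}_t(G,G')\le\operatorname{Cov}(G,G').\tag{1}$$

**Nets.** Let $\rho$ be a probability measure on $\mathcal U$. A set $Z$ is a *$\zeta$-net* for $\rho$ if
$$\mathbb E_{v\sim\rho}\,\mathbb E[\rho(C_v);v\not\leftrightarrow Z]\le\zeta.$$

## 2 HUBPRUNE: A NEAR-LOSSLESS PRUNING ALGORITHM

**Theorem 1.** Let $0<\varepsilon\le1/2$ and $k=\lfloor\kappa_{\max}/c_{\min}\rfloor\ge1$. With high probability, HubPrune (Algorithm 2) runs in time $\operatorname{poly}(n,1/\varepsilon)$ and returns $\mathcal U'$ such that
$$|\mathcal U'|\le(k/\varepsilon)^{O(\varepsilon^{-2}\log(k/\varepsilon))}\log^3n$$
and $f_\kappa(\mathcal U')\ge(1-\varepsilon)f_\kappa(\mathcal U)$ for all $\kappa\le\kappa_{\max}$.

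We assume $k<n$, since otherwise we may return $\mathcal U$. Let $K$ be the constant of Theorem 3 below, let $c_0>0$ be a sufficiently small absolute constant, and set
$$\alpha=c_0\varepsilon^2,\qquad\beta=(c_0\varepsilon/k)^8,\qquad\lambda=\beta^8,\qquad\zeta=\lambda^K.$$

The algorithm first draws polynomially many configurations. Tildes denote averages over them. Each quantity we estimate is specified by a bounded number of vertex sets, so there are $2^{O(n)}$ of them. By Hoeffding's inequality, we may assume that $|\tilde f-f|\le\beta$ and that all estimates of $[0,1]$-valued quantities have error at most $\zeta/2$. Vertices are ordered by increasing cost, with ties broken consistently.

### 2.1 Compression and Transfer

The first structural theorem says that a large target set can be replaced by a polylogarithmic one, from the viewpoint of a polynomial fraction of any population.

**Theorem 2 (Compression).** Let $W\ne\emptyset$, let $|Z|\le R$, and let $0<\eta\le1/2$. There are $m=O(\eta^{-6}\log^3(R/\eta))$ and $A\subseteq W\cup Z$ with $|A|\le m$ such that
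$$\mathbb P(a\leftrightarrow Z,\ a\not\leftrightarrow A)\le5\eta$$
for at least an $\eta/(8Rm)$ fraction of the vertices $a\in W$. Given estimates of accuracy $\eta/2$, a polynomial-time sampling procedure finds such an $A$ with probability at least $\eta/(16R^2)$.

The second theorem concerns vertices that reach a small net almost as often as they reach a much finer one. It shows that their large clusters can be compared with those of other vertices. In Fact 3, a lower bound on $F$ at $a\in H$ is diluted by the chance that $a$ has a small cluster. Theorem 3 removes this dilution.

**Theorem 3 (Transfer).** There is an absolute constant $K\ge60$ such that the following holds for all sufficiently small $\lambda$, all $\epsilon\in[\lambda,1/24]$ and all $\theta\ge\lambda$. Let $T\subseteq Z_0\subseteq Z$. Suppose that $Z_0$ is a $\lambda^{60}$-net for $\rho$ with $|Z_0|\le3\lambda^{-60}$, and that $Z$ is a $\lambda^K$-net for $\rho$. Let $F$ be increasing with values in $[0,1]$, and let $\psi\ge0$. Suppose that every $a\in B$ satisfies
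$$\mathbb P(a\leftrightarrow Z_0,\ a\not\leftrightarrow T)\ge\theta,\qquad\mathbb P(a\leftrightarrow Z,\ a\not\leftrightarrow T)\le(1+\epsilon)\theta,$$
$$\mathbb E[F(C_a);\ a\leftrightarrow Z_0,\ a\not\leftrightarrow T]\ge\psi\theta.$$
Then for every vertex $o$,
$$\mathbb E[F(C_o);o\not\leftrightarrow T]\ge(1-24\epsilon)\,\psi\,\mathbb P\big(o\leftrightarrow Z_0,\ o\not\leftrightarrow T,\ \rho(C_o\cap B)\ge\lambda\big)-\lambda.$$

### 2.2 Pruning a Single Ball

Fix a set $T$ of seeds that have already been bought. For a further seed set $S$, define the *overlap*
$$\operatorname{ov}_S(v)=\mathbb E[|C_v|;\ v\leftrightarrow S,\ v\not\leftrightarrow T].$$
Then
$$f(v\mid S\cup T)=f(v\mid T)-\operatorname{ov}_S(v).\tag{2}$$

We can estimate $f(v\mid T)$, but $S$ is unknown. Algorithm 1 prunes a set $X$ so that, for every $S$, each discarded vertex has a retained substitute that is no more expensive and has almost no more overlap. In our application, $X$ will lie in a *ball*, a set of vertices that are each connected to a common center with probability at least $\beta/2$.

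**Algorithm 1: HubPrune-Ball$(X,T)$.** Set $X'\gets\emptyset$. While $X\neq\emptyset$, perform the following round. Then return $X'$.

1. Set $W\gets X$, $A\gets\emptyset$, $\theta\gets0$.
2. Let $\rho$ be uniform on $W$. Extend $T\cup A$ to a $\lambda^{60}$-net $Z_0$, and extend $Z_0$ to a $\zeta$-net $Z$.
3. Let $\theta^+=(1+\alpha)\theta+\beta$ and $W^-=\{a\in W:\tilde{\mathbb P}(a\leftrightarrow Z,\ a\not\leftrightarrow T)\le\theta^+\}$.
4. If $\rho(W^-)<1/2$, run the procedure of Theorem 2 on $W\setminus W^-$ and $Z$, with $\eta=\beta/12$. Repeat until its output $A'$ satisfies $\tilde{\mathbb P}(a\leftrightarrow Z,\ a\not\leftrightarrow A')\le\beta/2$ for a $\zeta^2$ fraction of the vertices $a\in W\setminus W^-$. Let $W$ consist of these vertices, set $A\gets A'$ and $\theta\gets\theta^+-\beta/2$, and go to Step 2.
5. Add $\lceil(k+5)\lambda^{-1}\ln n\rceil$ independent samples from $\rho$ to $X'$.
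6. For $o\in W^-$, let $W_o$ consist of $o$ and the earlier vertices of $W^-$. Delete $o$ from $X$ if $\rho(W_o)\ge3\lambda$ and
$$\tilde{\mathbb P}\big(o\leftrightarrow A,\ o\not\leftrightarrow T,\ \rho(C_o\cap W_o)\ge3\lambda\big)\ge\theta-\beta.$$

To extend a set $Z$ to a $\zeta$-net, scan $W$ and add $v$ whenever $\tilde{\mathbb E}[\rho(C_v);v\not\leftrightarrow Z]>\zeta/2$. Each addition raises $\tilde{\mathbb E}\rho(C(Z))$ by more than $\zeta/2$, so at most $2/\zeta$ vertices are added.

**Theorem 4.** Let $|T|\le2k$. With high probability, Algorithm 1 runs in polynomial time and returns a set $X'$ of size at most $\beta^{-O(\alpha^{-1}\log(1/\beta))}\log^2n$ with the following property. For every $o\in X$ and every $S$ with $|S|\le k$, some $a\in X'$ has $c(a)\le c(o)$ and
$$\operatorname{ov}_S(a)\le(1+100\alpha)\operatorname{ov}_S(o)+3\beta M/\alpha,\tag{3}$$
where $M=\max\{f(S\cup T),\ \beta f(X)/2\}$.

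#### 2.2.1 Proof of Theorem 4

Overlap may come from rare, huge clusters. The next proposition, proved in Appendix A.3, expresses it through a bounded function.

**Proposition 1.** Let $\rho$ be supported on $X$, and let $Z_0\subseteq X\cup T$ be a $\lambda^{60}$-net. There is an increasing $F$ with values in $[0,1]$ such that
$$\operatorname{ov}_S(v)=M\,\mathbb E[F(C_v);v\not\leftrightarrow T]\quad\text{for all }v,\qquad\mathbb E_{a\sim\rho}\,\mathbb E[F(C_a);a\not\leftrightarrow Z_0]\le\lambda^2.$$

*Proof of Theorem 4.* **Size.** Throughout the algorithm, $|A|\le\beta^{-7}/30$, $|Z_0|\le3\lambda^{-60}$ and $|Z|\le5/\zeta$. Indeed, with $R=5/\zeta$, Theorem 2 gives $m=O(\beta^{-6}\log^3(1/\beta))$ and a fraction of at least $\zeta^2$. Step 4 maintains the invariant
$$\tilde{\mathbb P}(a\leftrightarrow A,\ a\not\leftrightarrow T)\ge\theta\quad\text{for all }a\in W.\tag{4}$$
Since $\theta\le1$, the set $W$ is replaced $O(\alpha^{-1}\log(1/\beta))$ times per round. Each replacement keeps at least a $\zeta^2/2$ fraction of it.

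In any configuration, the vertices $o\in W^-$ with $o\leftrightarrow A$ and $\rho(C_o\cap W_o)<3\lambda$ have total mass at most $3\lambda|A|\le\beta/10$. By (4) and Markov's inequality, Step 6 deletes mass at least $1/2-1/10-3\lambda\ge1/4$. So each round deletes a $\beta^{O(\alpha^{-1}\log(1/\beta))}$ fraction of $X$, which gives the size bound. There are at most $n$ rounds, which gives the time bound.

**Quality.** Fix $o$ and $S$, and consider the round that deletes $o$. Call $a\in W_o$ *good* if it satisfies (3). It suffices to show that the good vertices have mass at least $\lambda$. Step 5 then misses them with probability at most $n^{-k-5}$, and a union bound applies.

Suppose their mass is less than $\lambda$. Take $F$ from Proposition 1, and let $B$ consist of the vertices $a\in W_o$ that are not good and have $\mathbb E[F(C_a);a\not\leftrightarrow Z_0]\le\lambda$. Then $\rho(W_o\setminus B)\le2\lambda$, so $B\ne\emptyset$. Put $\mu=\min_{a\in B}\operatorname{ov}_S(a)/M$, and note that $\mu>3\beta/\alpha$.

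If $\theta\le\beta/\alpha$, then $\mu\le\lambda+\theta^++\zeta\le3\beta/\alpha$, a contradiction. Otherwise apply Theorem 3 with $\theta'=\theta-\zeta$ in place of $\theta$, with $\epsilon=3\alpha$, and with $\psi=(\mu-\lambda)/\theta'$. Its hypotheses follow from (4) and the definitions of $W^-$ and $B$. By Step 6, the probability in its conclusion is at least $\theta'-\beta\ge(1-2\alpha)\theta'$. Hence
$$\operatorname{ov}_S(o)/M\ge(1-74\alpha)(\mu-\lambda)-\lambda.$$
This makes the vertex attaining $\mu$ good, again a contradiction. ∎

### 2.3 The Pruning Algorithm: HubPrune

The error in (3) is proportional to the overlap, so we want $\sum_o f(o\mid T)$ to be small over the optimal seeds $o$. For each $b=2^ic_{\min}\le\kappa_{\max}$, with $i\ge0$, build $T_b$ as follows. Among vertices of cost at most $b$, repeatedly add one that maximizes $\tilde f(v\mid T_b)/c(v)$. Stop when $c(T_b)\ge b$ or no vertex remains. Then $c(T_b)<2b$ and $|T_b|\le2k$. Let $\mathcal T$ consist of these sets and $\emptyset$.

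**Algorithm 2: HubPrune.**

1. Set $Q\gets\emptyset$ and scan the vertices in order. If $\tilde{\mathbb P}(v\leftrightarrow g)>\beta$ for some $g\in Q$, put $v$ in the ball of one such $g$. Otherwise add $v$ to $Q$. Stop the scan if $|Q|=\lceil1/\beta\rceil$.
2. For each $T\in\mathcal T$, split each ball into classes according to $\lfloor\log_{1+\beta}(1+\tilde f(v\mid T))\rfloor$. Run HubPrune-Ball$(X,T)$ on every class $X$.
3. Return the union of $Q$, the sets in $\mathcal T$, and all outputs of Step 2.

Fix a budget $\kappa\ge c_{\min}$, and write $\mathrm{OPT}=f_\kappa(\mathcal U)\ge1$ and $q=\lceil2/\varepsilon\rceil$.

**Proposition 2.** There are $T\in\mathcal T$ and a set $O'$ such that $c(T)+c(O')\le\kappa$, $f(O')\ge(1-\varepsilon/2)\mathrm{OPT}$, and $\sum_{o\in O'}f(o\mid T)\le9q\,\mathrm{OPT}$.

*Proof.* List an optimal solution as $o_1,o_2,\dots$ by decreasing cost. If it has at most $4q$ elements, keep them all and take $T=\emptyset$.

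Otherwise let $b_0=\sum_{j\ge1}c(o_{4qj})$. Split the indices $i$ into $q$ classes according to $\lceil i/4\rceil\bmod q$. Every class costs at least $4b_0$. By submodularity, some class can be removed at a loss of at most $\mathrm{OPT}/q$. Let $O'$ be what remains, and take $T=T_b$ with $b_0\le b<2b_0$. Then $c(T)+c(O')\le\kappa$.

The first $4q$ elements contribute at most $4q\,\mathrm{OPT}$ to the sum. The others cost at most $b$ each and at most $4qb$ in total. For each of them, the greedy rule gives $\tilde f(o\mid T)\le c(o)\tilde f(T)/b$. So they contribute at most $4q(\mathrm{OPT}+\beta)+2k\beta$. ∎

*Proof of Theorem 1.* There are $O(\beta^{-2}\log(2k)\log n)$ calls to Algorithm 1, so Theorem 4 gives the size and time bounds.

Start from $T\cup O'$. We replace the vertices $o\in O'\setminus Q$, one at a time, by vertices of $\mathcal U'$ that cost no more. Let $S$ be the other current seeds, so that $S\cup T+o$ is feasible.

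*Case 1: $o$ lies in the ball of $g$.* Let $X$ be its class. Apply Fact 3 with no avoided set and $F(C)=\mathbf 1[g\in C]$. It gives $\mathbb P(x\leftrightarrow g)\ge(\beta/2)\mathbb P(x\leftrightarrow X)$ for all $x$. Since $c(g)\le c(o)$, we get $\beta f(X)/2\le f(\{g\})\le\mathrm{OPT}$, and so $M\le\mathrm{OPT}$.

Take $a$ from Theorem 4. It lies in the same class as $o$, so $f(a\mid T)\ge f(o\mid T)-7\beta\,\mathrm{OPT}$. By (2), (3) and $\operatorname{ov}_S(o)\le f(o\mid T)$, the replacement loses at most
$$100\alpha f(o\mid T)+(7\beta+3\beta/\alpha)\,\mathrm{OPT}.$$

*Case 2: the scan stopped before $o$.* We first note that $Q$ has little overlap with any $S$. Let $\sigma$ be uniform on $Q$. Then $\mathbb E\sum_C\sigma(C)^2\le3\beta$, where the sum is over clusters. Hence $\mathbb E_{a\sim\sigma}\mathbb P(a\leftrightarrow s)\le\sqrt{3\beta}$ for every $s$. Lemma 2, with $\Gamma=\{a,s\}$, gives
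$$\mathbb E[|C_a|;a\leftrightarrow s]\le16\sqrt{\mathbb P(a\leftrightarrow s)}\,\mathrm{OPT}\qquad(s\in S).$$
So some $a\in Q$ has $\operatorname{ov}_S(a)\le16k(3\beta)^{1/4}\mathrm{OPT}$.

To use $a$ as a substitute, it must also lie in the value class of $o$. For this reason **the scan of Step 1 is run separately inside each value class, for each $T\in\mathcal T$**, and $Q$ in Step 3 is the union of the resulting sets. This leaves Case 1 and the number of calls unchanged. With $Q$ taken from the class of $o$, the replacement loses at most $(7\beta+16k(3\beta)^{1/4})\,\mathrm{OPT}$.

There are at most $k$ replacements. By Proposition 2, their total loss is at most
$$\big(900\alpha q+7k\beta+3k\beta/\alpha+16k^2(3\beta)^{1/4}\big)\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}/2.\qquad∎$$

Since $(\log n)^{3k}\le k^{O(k)}n$, evaluating $\tilde f$ on all feasible subsets of $\mathcal U'$ takes time $2^{O(k\varepsilon^{-2}\log^2(k/\varepsilon))}\operatorname{poly}(n)$. This is the approximation scheme stated in the introduction.

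## 3 LIMITS OF NEAR-LOSSLESS PRUNING

Any polynomial-time pruning to $g(k)\operatorname{polylog}(n)$ vertices, followed by exhaustive search, is a fixed-parameter algorithm. This gives two limits, both already for unit costs.

**Directed networks.** Directed influence maximization contains maximum coverage [11]. Under randomized Gap-ETH, no fixed-parameter algorithm for maximum coverage beats $1-1/e$ by a constant [5]. The same therefore holds for pruning directed networks.

**Ratio exactly one.** Take a regular graph with $m$ edges, and give every edge probability $p=1/(4nm^2)$. Conditioning on the number of open edges gives
$$f(S)=|S|+p(1-p)^{m-1}e(S,\mathcal U\setminus S)+r(S),\qquad0\le r(S)\le p/8,$$
where $e(\cdot,\cdot)$ counts crossing edges. If an independent set of size $k$ exists, then every optimal solution is such a set. Independent Set is W[1]-hard on regular graphs [19]. So lossless pruning is impossible unless W[1] has randomized fixed-parameter algorithms.

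## 4 CONCLUDING REMARKS AND FUTURE DIRECTIONS

For undirected cascades, every pruning ratio below $1$ is attainable with quasi-polynomially many candidates, and ratio $1$ is not attainable under standard assumptions. We did not obtain a size polynomial in $k$, and our constants are far too large for HubPrune to be practical.

The quasi-polynomial bound arises because each compression loses a polynomial factor, and up to $O(\alpha^{-1}\log(1/\beta))$ compressions may be needed. Whether $\operatorname{poly}(k/\varepsilon)$ candidates suffice remains open. It would also be useful to know whether a simple threshold rule, such as that of [16], can be adapted to achieve ratio $1-\varepsilon$.

## A Proofs for Section 2

### A.1 A three-point inequality

**Lemma 1.** Whenever both conditioning events have positive probability,
$$\sqrt{\mathbb P(o\leftrightarrow A\cup B)}\le\sqrt{\mathbb P(o\leftrightarrow A\mid B\not\leftrightarrow A+o)}+\sqrt{\mathbb P(o\leftrightarrow B\mid A\not\leftrightarrow B+o)}.$$

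*Proof.* Contract $A$ and $B$ to vertices $a$ and $b$. By continuity, assume $0<p_e<1$ for all $e$. Let $q$ be the probability that $o,a,b$ lie in three different clusters. Let $q_a=\mathbb P(b\not\leftrightarrow\{o,a\})$ and $q_b=\mathbb P(a\not\leftrightarrow\{o,b\})$. For $s,t>1$ with $1/s+1/t=1$, we claim that
$$\mathbb P(o\not\leftrightarrow\{a,b\})\ge\Psi:=(q/q_a)^s(q/q_b)^t.\tag{5}$$
The lemma follows, because $1-\Psi\le s(1-q/q_a)+t(1-q/q_b)$ and we may optimize over $s$.

We prove (5) by induction on the number of edges. It is trivial if $o$ is isolated. Otherwise vary the probability $p$ of an edge $ov$. At $p=0$ and as $p\to1$, (5) holds by deletion and by contraction; if $v\in\{a,b\}$, then $\Psi\to0$ as $p\to1$. The left side is affine in $p$, so it suffices to show that $\Psi$ is convex.

The functions $q,q_a,q_b$ are affine in $p$. Put $\sigma=-q'/q$, $\sigma_a=-q_a'/q_a$ and $\sigma_b=-q_b'/q_b$. Then $(1-p)\sigma$ is the probability of $v\leftrightarrow\{a,b\}$ given three different clusters, and $(1-p)\sigma_a=\mathbb P(v\leftrightarrow b\mid b\not\leftrightarrow\{o,a\})$.

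The conditional probability of $o\not\leftrightarrow a$ given $C_b$ increases with $C_b$. By Fact 2, further conditioning on $o\not\leftrightarrow a$ makes $v\leftrightarrow b$ more likely. Together with the symmetric statement, this gives $\sigma_a+\sigma_b\le\sigma$.

Let $u=\sigma-\sigma_a$ and $w=\sigma-\sigma_b$, so that $\sigma_a\le w$ and $\sigma_b\le u$. Using $st=s+t$,
$$\Psi''/\Psi=(su+tw)^2-su(u+2\sigma_a)-tw(w+2\sigma_b)\ge s(s-1)u^2+t(t-1)w^2\ge0.\qquad∎$$

**Corollary 1.** If $Z$ is a $\zeta$-net for $\rho$, then $\operatorname{Var}\rho(C(Z))\le4\zeta^{1/3}$.

*Proof.* Fix vertices $x,y$. Let $z=\mathbb P(x\leftrightarrow y\not\leftrightarrow Z)$ and $w=\mathbb P(y\leftrightarrow Z,\ x\not\leftrightarrow Z)$. Let $q$ be the probability that $x$ and $y$ lie in different clusters that both avoid $Z$. The covariance of $\mathbf 1[x\leftrightarrow Z]$ and $\mathbf 1[y\leftrightarrow Z]$ equals $\mathbb P(y\leftrightarrow Z)(q+w+z)-w$, and it is at most $q+z$.

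If $q+z>z^{1/3}$, Lemma 1 with $(o,A,B)=(y,Z,\{x\})$ gives $\mathbb P(y\leftrightarrow Z)\le w/(q+w)+3z^{1/3}$. In either case, the covariance is at most $4z^{1/3}$. Average over $x,y\sim\rho$ and apply Jensen's inequality. ∎

### A.2 Conditioning on a rare connection

**Lemma 2.** If the event $\mathcal E$ is determined by which vertices of $\Gamma$ are connected to each other, then for every vertex $x$,
$$\mathbb P(\mathcal E,\ x\leftrightarrow\Gamma)\le8\sqrt{\mathbb P(\mathcal E)}\;\mathbb P(x\leftrightarrow\Gamma).$$

*Proof.* Assume $\gamma=\sqrt{\mathbb P(\mathcal E)}/2$ is positive. Explore from $x$, with $X_t=\mathbb P_t(x\leftrightarrow\Gamma)$ and $D_t=\mathbb P_t(\mathcal E)$. Stop at the time $\tau$ when $X_t\ge\gamma$ or the exploration ends.

Opening the next edge, to $v$, can affect $\mathcal E$ only if $C_x$ and $C_v$ are different clusters that both meet $\Gamma$. Under $\mathbb P^0$, given $C_v\not\ni x$, the probability of $x\leftrightarrow\Gamma$ is at most $\gamma\le1/2$. Therefore
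$$|\Delta D|\le2\gamma\,\mathbb P^0(v\leftrightarrow\Gamma,\ x\not\leftrightarrow\Gamma)=2\gamma\,\Delta X.$$

Let $\phi(X)=X/(X+\gamma)$. A direct calculation shows that the expected one-step decrease of $\phi(X_t)$ is $p(1-p)\Delta X\,\Delta\phi/(X_t+\gamma)$. Since $X_t+\gamma\le2\gamma$ before $\tau$, the process $(D_t+4\gamma^2)\phi(X_t)$ is a supermartingale up to $\tau$. Hence
$$\mathbb P(\mathcal E,\ x\leftrightarrow\Gamma)\le\mathbb E[D_\tau;X_\tau\ge\gamma]\le2(D_0+4\gamma^2)X_0/\gamma=8\sqrt{D_0}\,X_0.\qquad∎$$

### A.3 Resampling, Fact 3 and Proposition 1

Fix a set $T$, a vertex $x$, and an increasing function $g\ge0$ of vertex sets. For $W\subseteq\mathcal U$, let $D_W$ be $C(T)$ in $\omega-W$. Define
$$g^*(W)=\mathbb E\big[g(C_x(\omega-D_W))-g(C_x(\omega-D_W-W))\big].$$

**Lemma 3.** The function $g^*$ is increasing, and $0\le g^*(W)\le\mathbb E[g(C_x(\omega))-g(C_x(\omega-W))]$. For every $v$,
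$$\mathbb E[g(C_v);\ v\leftrightarrow x,\ v\not\leftrightarrow T]=\mathbb E[g^*(C_v);v\not\leftrightarrow T].\tag{6}$$

*Proof.* The integrand vanishes if $x\in D_W$. Otherwise it equals $g(C_x(\omega-D_W))-g(C_x(\omega-W))$ and is nonnegative. As $W$ grows, $D_W$ shrinks. This proves monotonicity and the bounds.

Given $C_v=W$ disjoint from $T$, the set $C(T)$ is distributed as $D_W$. Given $D_W$, the edges not touching it are unconditioned. So, with $\omega'$ an independent configuration, the right side of (6) is
$$\mathbb E\big[g(C_x(\omega'-C(T)))-g(C_x(\omega'-C(T)-C_v));\ v\not\leftrightarrow T\big].$$
In each of the two terms, $\omega'$ may be replaced by $\omega$. Taking $g(\emptyset)=0$, as we always do, the result is the left side of (6). ∎

*Proof of Fact 3.* Contract the edges with $p_e=1$, remove $T$ from $H$, set $F(\emptyset)=0$, and induct on $|H|$. Choose $x\in H$ minimizing $\psi_x=\mathbb E[F(C_x)\mid x\not\leftrightarrow T]$, so that $\psi_x\ge\psi$. Put $F_0=F$ and $F_{j+1}=F_j^*$.

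On sets that contain $x$ and avoid $T$, the map $g\mapsto g^*$ is the transition operator of the chain that resamples first $C(T)$ and then $C_x$. Its stationary law is that of $C_x$ given $x\not\leftrightarrow T$. The chain forgets its state whenever $C(T)=T$, and this has probability bounded below. So $F_j\to\psi_x$ geometrically on these sets.

On sets that avoid $T+x$, the function $F_{j+1}$ is at most the oscillation of $F_j$ on the former sets. So $F'=\sum_{j\ge0}F_j$ is finite and increasing there. Extend it by $F'(W)=F'(W\setminus(T+x))$. Summing (6) over $j$ gives, for all $v$,
$$\mathbb E[F(C_v);v\not\leftrightarrow T]=\psi_x\,\mathbb P(v\leftrightarrow x,\ v\not\leftrightarrow T)+\mathbb E[F'(C_v);v\not\leftrightarrow T+x].$$
By the choice of $x$, the hypothesis holds for $(F',T+x,H-x,\psi_x)$. The induction hypothesis and this identity at $v=o$ complete the proof. ∎

*Proof of Proposition 1.* Let $g(C)=\mathbf 1[C\cap S\neq\emptyset]$, and let $MF$ be the sum of $g^*$ over all choices of $x$. By Lemma 3, $F$ is increasing and represents the overlap. Also, $MF(W)$ is at most the expected loss in $|C(S)|$ when $W$ is deleted, so $F\le1$. The same bound gives
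$$M\,\mathbb E[F(C_a);a\not\leftrightarrow Z_0]\le\operatorname{Cov}\big(|C(S)|,\mathbf 1[a\leftrightarrow Z_0]\big)+\mathbb E[|C(S)\cap C_a|;a\not\leftrightarrow Z_0].$$

Let $Y=\rho(C(Z_0))$, and let $Y'$ be the largest mass of a cluster avoiding $Z_0$. The average of the right side over $a\sim\rho$ is at most $\mathbb E[|C(S)|(Y-\mathbb EY+Y')]$.

Corollary 1 and the net property give $\|Y-\mathbb EY+Y'\|_2\le3\lambda^{10}$. So this variable, which is at most $1$, exceeds $\lambda^4$ with probability at most $9\lambda^{12}$. It is determined by the connections within $\Gamma=S\cup T\cup X$, and $f(\Gamma)\le3M/\beta$. By Lemma 2, summed over $x$, the average is at most
$$\lambda^4M+24\lambda^6\cdot3M/\beta\le\lambda^2M.\qquad∎$$

### A.4 Proof of Theorem 2

**Lemma 4.** Fix a vertex $b$, a set $Y$ and an integer $\ell\ge1$. On an extension of the probability space there is a random variable $V\ge0$ such that, for all $s>0$ and all sets $A\ni b$,
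$$\mathbb P(b\not\leftrightarrow Y,\ V>s)\le e^{-s/16},$$
$$\mathbb P(A\subseteq C_b,\ b\not\leftrightarrow Y,\ V\le s)\le e^{\ell^2s}\,\mathbb P(A\not\leftrightarrow Y)^\ell.$$

*Proof.* Contract the edges with $p_e=1$, and split the others into parallel edges of probability at most $1/(8\ell)$. Explore from $b$, with $M_t=\mathbb P_t(b\not\leftrightarrow Y)$ and $N_t=\mathbb P_t(A\not\leftrightarrow Y)$. Stop if $M_t=0$.

Compared with closing it, opening the next edge, to $v$, multiplies $M$ by $1-\mu$ and $N$ by $1-\nu$, where
$$\mu=\mathbb P^0(v\leftrightarrow Y\mid b\not\leftrightarrow Y),\qquad\nu=\mathbb P^0(v\leftrightarrow Y\mid A\not\leftrightarrow Y).$$
Take $\nu=0$ if $N_t=0$. Fact 2, applied to $C(Y)$, gives $\nu\le\mu$. Let $V_t$ be the sum of $p\mu^2$ over the first $t$ steps, and let $V$ be its final value. It does not depend on $A$.

The expected one-step ratios of $\sqrt M$ and $N^\ell$ satisfy
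$$\frac{1-p+p\sqrt{1-\mu}}{\sqrt{1-p\mu}}\le\frac{1-p\mu/2-p\mu^2/8}{1-p\mu/2-p^2\mu^2/2}\le1-\frac{p\mu^2}{16},$$
$$\frac{1-p+p(1-\nu)^\ell}{(1-p\nu)^\ell}\le\frac{1-p\ell\nu+p\ell^2\nu^2/2}{1-p\ell\nu}\le1+p\ell^2\mu^2.$$
So $\sqrt{M_t}\,e^{V_t/16}$ and $N_t^\ell e^{-\ell^2V_t}$ are supermartingales. On the two events in the statement, $M$ and $N$ respectively end at $1$. ∎

*Proof of Theorem 2.* Let $\rho$ be uniform on $W$, and enumerate $Z$ as $z_1,z_2,\dots$. Put $Z_j=\{z_1,\dots,z_j\}$ and
$$W_j=\{a\in W:\tilde{\mathbb P}(a\leftrightarrow Z,\ a\not\leftrightarrow Z_j)\le3\eta/2\}\qquad(j\ge0).$$
These sets increase to $W$. If $\rho(W_0)\ge1/2$, take $A=\emptyset$. Otherwise, every $a\notin W_0$ satisfies
$$\sum_{j:\,a\in W_j}\mathbb P(a\leftrightarrow z_j,\ a\not\leftrightarrow Z_{j-1})\ge\eta.$$
So for some $j$, writing $b=z_j$, $Y=Z_{j-1}$ and $\mu=\eta/(4R)$, we have $\mathbb E[\rho(C_b\cap W_j);b\not\leftrightarrow Y]\ge2\mu$. The event
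$$\mathcal E=\{b\not\leftrightarrow Y,\ \rho(C_b\cap W_j)\ge\mu\}$$
therefore has probability at least $\mu$.

Set $s=16\ln(8/\mu)$, $\ell=\lceil\eta^{-3}\ln(e^2/\mu)\rceil$ and $m=\lceil\ell^2s\rceil$. The procedure guesses $j$, samples $\omega$, and draws $a_1,\dots,a_m$ independently and uniformly from $C_b\cap W_j$. With $A_i=\{b,a_1,\dots,a_i\}$, it returns $A_{m-1}$.

Define the *container* of a set $A\ni b$ by
$$\overline A=\{a\in W_j:\mathbb P(a\leftrightarrow Y\mid A\not\leftrightarrow Y)\le\eta^3\}.$$
We claim that, with probability at least $\mu/4$, the event $\mathcal E$ holds and $\rho(\overline{A_i})\ge\mu/(2m)$ for some $i<m$. On $\mathcal E$, this can fail in two ways.

*First,* some $a_{i+1}$ may land in a container $\overline{A_i}$ of mass less than $\mu/(2m)$. Given $\mathcal E$, this has probability at most $1/2$.

*Second,* we may have $a_{i+1}\notin\overline{A_i}$ for all $i<m$. Every such sequence satisfies $\mathbb P(A_m\not\leftrightarrow Y)\le e^{-\eta^3m}$. On $\mathcal E$, it is drawn with probability at most $\mathbf 1[A_m\subseteq C_b]\,\mu^{-m}\prod_i\rho(a_i)$. By Lemma 4, the total probability of this failure is at most
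$$e^{-s/16}+\mu^{-m}e^{\ell^2s-\eta^3\ell m}\le\mu/8+e^{-m}\le\mu/4.$$
This proves the claim.

Now let $A=A_i$, $a\in\overline A$ and $p=\mathbb P(a\leftrightarrow A)$. We show that $\mathbb P(a\leftrightarrow A\cup Y)\le p+3\eta$. This is clear if $p\ge1-\eta$. Otherwise, Fact 1 gives
$$\mathbb P(a\leftrightarrow A\mid Y\not\leftrightarrow A+a)\le p,\qquad\mathbb P(a\leftrightarrow Y\mid A\not\leftrightarrow Y+a)\le\frac{\eta^3}{1-p}\le\eta^2,$$
and Lemma 1 applies. Since $Z_j\subseteq A\cup Y$ and $a\in W_j$, we conclude that $\mathbb P(a\leftrightarrow Z,\ a\not\leftrightarrow A)\le5\eta$. The same holds for $A_{m-1}\supseteq A$. ∎

### A.5 Proof of Theorem 3

The plan is to explore from random vertices until they are almost surely attached to $Z$, and then to apply Fact 3 to them. Two lemmas show that this exploration reveals very little else.

Write $I_a=\mathbf 1[a\leftrightarrow Z]$. A *$Z$-function* is a random variable determined by the vertex sets of the clusters that meet $Z$. A $Z$-function $L$ *controls* a $Z$-function $G$ if $L+G$ and $L-G$ are both increasing. In that case, Fact 1 gives $|\operatorname{Cov}(G,I_a)|\le\operatorname{Cov}(L,I_a)$.

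**Lemma 5.** Explore from $a$ until the time $\tau$ when $\mathbb P_t(a\not\leftrightarrow Z)\le\gamma$ or the exploration ends. If $L$ controls $G$, then
$$\mathbb E|\mathbb E_\tau G-\mathbb EG|\le2\gamma^{-1}\operatorname{Cov}(L,I_a).$$

*Proof.* Since $2G=(L+G)-(L-G)$, it suffices to treat $G=L$ increasing. Let $d(W)$ be the expected decrease of $G$ when all edges touching $W$ are closed. Then $d$ is increasing, and
$$\operatorname{Cov}(G,I_a)=\mathbb E[d(C_a);a\not\leftrightarrow Z].$$
Let $W$ be the known part of $C_a$ just before the last step. Every revealed edge touches $W$, so $\mathbb E_\tau G\ge\mathbb EG-d(W)$.

If $d$ of the known part first exceeds $s$ strictly before $\tau$, then at that time $a\not\leftrightarrow Z$ has conditional probability more than $\gamma$. So $\gamma\,\mathbb P(d(W)>s)\le\mathbb P(d(C_a)>s,\ a\not\leftrightarrow Z)$. Integrate over $s$, and use that $\mathbb E_\tau G-\mathbb EG$ has mean zero. ∎

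**Lemma 6.** For $b,b'\in Z$ and any vertex $a$,
$$\mathbb E\Big[\mathbb P(a\leftrightarrow b',\ a\not\leftrightarrow b\mid C_b)\;\big|\mathbb E[I_a\mid C_b]-\mathbb EI_a\big|\Big]\le2\operatorname{Cov}\big(I_a,\mathbf 1[b\leftrightarrow b']\big)^{1/3}.$$

*Proof.* Call the covariance $\chi$. Explore from $b$, with $j_t=\mathbb P_t(a\leftrightarrow b',\ a\not\leftrightarrow b)$. If the next edge leads to $v$, Fact 2 gives
$$\Delta\mathbf 1[b\leftrightarrow b']\ge\mathbb P^0(v,b'\in C_a,\ a\not\leftrightarrow b)\ge j_t\,\mathbb P^0(v\in C_a,\ a\not\leftrightarrow b)\ge j_t\,\Delta I_a.$$
Hence $\chi\ge\mathbb E\sum_tj_t\,p(1-p)(\Delta I_a)^2$.

Stop at the time $\tau$ when $j_t\le s$ or the exploration ends. Then $\mathbb E(\mathbb E_\tau I_a-\mathbb EI_a)^2\le\chi/s$. Since $j_t$ is a martingale, the left side of the lemma is at most $s+\sqrt{\chi/s}$. Take $s=\chi^{1/3}$. ∎

*Proof of Theorem 3.* We may assume that $B\ne\emptyset$, so $\psi\le2$. Put
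$$r=|Z_0|,\quad\zeta=\lambda^K,\quad\delta=\zeta^{1/36},\quad\gamma=\lambda^2,\quad N=\lceil\lambda^{-10}\rceil,\quad I^0_a=\mathbf 1[a\leftrightarrow Z_0].$$
By Corollary 1, the standard deviations of $\rho(C(Z))$ and $\rho(C(Z_0))$ are at most $2\delta^6$ and $2\lambda^{10}$.

Write $X\lesssim Y$ if $\mathbb E(X-Y)^+\le\lambda^{-O(1)}\delta$, where the exponent does not depend on $K$. Write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The expectation includes all random choices of vertices. By taking $K$ large, we make these errors smaller than any required power of $\lambda$.

**Step 1: hubs.** For $b\in Z_0$, let $D_{ab}$ be the indicator that deleting $C_b$ leaves $a$ with probability at most $\delta$ of reaching $Z_0$ in a fresh configuration. This is an increasing function of $C_b$, and it equals $1$ if $a\in C_b$. Informally, $C_b$ contains the hub through which $a$ reaches $Z_0$.

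When $D_{ab}=0$, we have $\sum_{b'\in Z_0}\mathbb P(a\leftrightarrow b',\ a\not\leftrightarrow b\mid C_b)>\delta$. So Lemma 6 gives
$$\operatorname{Cov}(D_{ab},I_a)\le\frac2\delta\sum_{b'\in Z_0}\operatorname{Cov}\big(I_a,\mathbf 1[b\leftrightarrow b']\big)^{1/3}.$$
Since $\mathbb E_{a\sim\rho}I_a=\rho(C(Z))$, the average of the right side is at most $2r\delta$.

Let $\phi$ be one of the cluster functions $F(C)\mathbf 1[C\cap T=\emptyset]$, $\mathbf 1[C\cap T=\emptyset]$ and $\mathbf 1[o\in C]$. Define
$$G_a^\phi=\max_{b\in Z_0}\phi(C_b)D_{ab}.$$
It is controlled by
$$L_a=\sum_{b\in Z_0}\big(F(C_b)+\mathbf 1[b\leftrightarrow T]+\mathbf 1[b\leftrightarrow o]+D_{ab}\big),$$
and $\operatorname{Cov}(L_a,I_a)\approx0$ for $a\sim\rho$.

Except with probability $r\delta$, if $a\leftrightarrow Z_0$ then $D_{ab}=1$ only for $b\in C_a$. Outside this exceptional event,
$$G_a^\phi I_a^0=\phi(C_a)I_a^0.\tag{7}$$

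**Step 2: relays.** Draw $a_1,\dots,a_N$ independently from $\rho$. In turn, explore from each $a_i$ as in Lemma 5, under the current conditional law. From now on, $\mathbb P_i$ denotes the law after the $i$th exploration.

Suppose that $G$ is controlled by an $L$ with values in $[0,4r]$, and that $a_i$ is independent of $(G,L)$ and the earlier history. By Lemma 5 and the Cauchy–Schwarz inequality,
$$\mathbb E|\mathbb E_iG-\mathbb E_{i-1}G|\le2\gamma^{-1}\,\mathbb E\operatorname{Cov}_{i-1}\big(L,\rho(C(Z))\big)\approx0.\tag{8}$$
For the exploration from $a=a_i$ itself, (1) and Step 1 give $\operatorname{Cov}_{i-1}(L_a,I_a)\approx0$. Together with Lemma 5 and (8), this yields
$$\mathbb E_iG_a^\phi\approx\mathbb E_{i-1}G_a^\phi\approx\mathbb EG_a^\phi.\tag{9}$$

On the event $a=a_i\in B$, define
$$u=\mathbb P(a\leftrightarrow Z),\qquad s=\theta/u,\qquad x=\mathbb P_i(a\leftrightarrow Z_0,\ a\not\leftrightarrow T),\qquad y=\mathbb P_i(a\not\leftrightarrow T).$$
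Both $u$ and $s$ are at least $\lambda$. Call $a$ *alive* if $\mathbb P_i(a\not\leftrightarrow Z)\le\gamma$; otherwise $a\not\leftrightarrow Z$ is certain. *Select* $a$ if $a\in B$, $a$ is alive, and
$$|y-s|+(y-x)\le8\epsilon s.$$
Let $H_i$ be the set of vertices selected up to step $i$.

**Step 3: selected relays have high value.** Let $\phi$ be either of the first two cluster functions, let $a=a_i\in B$, and write $G=G_a^\phi$. By (7) and Step 1,
$$\mathbb E[\phi(C_a)I_a^0]\lesssim\mathbb E[GI_a]\approx u\,\mathbb EG.$$
Since $T\subseteq Z_0$, (7) also shows that $G=0$ on $a\leftrightarrow T$, outside the exceptional event. So (9) gives
$$\mathbb E_i[G;a\not\leftrightarrow T]\gtrsim\mathbb E[\phi(C_a)I_a^0]/u.\tag{10}$$
For the second choice of $\phi$, this implies $y\gtrsim s$.

Now take the first choice. Given $C(T)\not\ni a$, both $G$ and $I_a^0$ are increasing in the remaining edges, and their conditional means decrease with $C(T)$. By Facts 1 and 2, they are positively correlated under $\mathbb P_i(\cdot\mid a\not\leftrightarrow T)$. If $a$ is selected, (7) and (10) therefore give
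$$\mathbb E_i[F(C_a)I_a^0;a\not\leftrightarrow T]\gtrsim\psi s\cdot\frac xy\ge(1-24\epsilon)\psi\,y.$$

By (8), the left side and $y=\mathbb P_i(a\not\leftrightarrow T)$ change negligibly from step $i$ to step $N$. Also $y\ge\lambda/2$. By Markov's inequality, except with probability $\lambda^2$, the hypothesis of Fact 3 holds under $\mathbb P_N$ for $H_N$, with constant $(1-24\epsilon)\psi-\lambda/2$. Taking expectations,
$$\mathbb E[F(C_o);o\not\leftrightarrow T]\ge(1-24\epsilon)\psi\,\mathbb P(o\leftrightarrow H_N,\ o\not\leftrightarrow T)-\lambda/2-2\lambda^2.\tag{11}$$

**Step 4: selection is likely.** Condition on the earlier history and on $a=a_i\in B$. By (8), the probability that $a$ is alive is $\gtrsim u$. Using $y\gtrsim s$ and $\gamma\le\epsilon\theta$,
$$\mathbb E_{i-1}\big[|y-s|+y-x;\ \text{alive}\big]\lesssim2\big((1+\epsilon)\theta+\gamma\big)-\theta-su\le4\epsilon\theta.$$
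By Markov's inequality, $a$ is alive but not selected with probability $\lesssim u/2$. So it is selected with probability $\gtrsim u/2$. A selected relay has $\mathbb E_iI_a^0\ge x\ge s/2$.

**Step 5: selected relays meet the cluster of $o$.** Let $V_i$ be the indicator that $C_o$ meets both $Z_0$ and $H_i$. This increases with $i$, so for some $i$ we have $\mathbb E(V_i-V_{i-1})\le1/N$. Write $V=V_{i-1}$, $a=a_i$, and $G=G_a^\phi$ for $\phi(C)=\mathbf 1[o\in C]$. By (7), if $a$ is selected then
$$\mathbb E_i(V_i-V)\approx\mathbb E_i[(1-V)GI_a^0].$$
Since $(1-V)G=\max(V,G)-V$ and $\max(V,G)$ is increasing, Fact 1 gives
$$\mathbb E_i[(1-V)GI_a^0]\ge\mathbb E_i[(1-V)G]\;\mathbb E_iI_a^0-\operatorname{Cov}_i(V,I_a^0).$$
The covariance is nonnegative. By (1), its mean is at most $\mathbb E\operatorname{Cov}_{i-1}(V,\rho(C(Z_0)))\le2\lambda^{10}$.

The function $(1-V)G$ is controlled by $V+L_a$, so Lemma 5 gives $\mathbb E_i[(1-V)G]\approx\mathbb E_{i-1}[(1-V)G]$. Moreover, $G\ge\mathbf 1[a\leftrightarrow o\leftrightarrow Z_0]$. Combining these facts with Step 4 and averaging over $a$,
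$$\frac1N+2\lambda^{10}\gtrsim\frac\theta4\,\mathbb E\big[(1-V)\rho(C_o\cap B);\ o\leftrightarrow Z_0\big].$$
Hence
$$\mathbb P\big(o\leftrightarrow Z_0,\ \rho(C_o\cap B)\ge\lambda,\ o\not\leftrightarrow H_N\big)\le16\lambda^8.$$
Substituting this into (11) proves the theorem. ∎
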